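# Random Step Lengths Suffice: Direct Search Escapes Saddle Points at Its First-Order Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Random direct search minimizes a function by testing two points on a random line and keeping one if it is good enough. It finds an $\epsilon$-stationary point in dimension $d$ with $O(d/\epsilon^2)$ evaluations. However, the published second-order guarantee for such a search is exponential in $d$, unless a curvature estimator is added. In this work, we remove this gap by drawing the step length at random in every iteration. With a log-uniform step length and a sufficient decrease test, the search becomes a stochastic gradient method with an independent random learning rate and purely multiplicative noise. We prove that, with high probability, all but $\tilde O(d/\epsilon^2)$ of its iterates are second-order stationary, with no restriction on the dimension. The method needs no perturbation, no derivative estimate and no knowledge of the smoothness constants beyond a polynomially wide range. If the positive eigenvalues of the Hessian sum to at most $\tau$, a suitable decrease threshold improves the bound to $\tilde O(\tau/\epsilon^2+d/\epsilon^{3/2})$.

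## 1 Introduction

In black-box attacks, policy search and memory-limited fine-tuning, the objective is available only through its values. Direct search is among the oldest tools for this setting. Gratton et al. [3] showed that polling two opposite random directions, with a sufficient decrease test, finds a point with gradient norm at most $\epsilon$ in $O(d/\epsilon^2)$ evaluations. Bergou et al. [2] obtained the same rate for the stochastic three points (STP) method.

For non-convex objectives such a point may be a saddle, so one asks for a second-order stationary point (SOSP). Gratton et al. [4] obtained this guarantee by building a finite-difference Hessian. Lucchi et al. [5] studied plain random search and proved a bound exponential in $d$. They showed that, at a saddle, a random direction can be exponentially unlikely to give descent, and argued that the exponential cost is inherent. Their remedy was a derivative-free power iteration. Glasmachers [6] proved that the (1+1) evolution strategy passes a quadratic saddle almost surely, without a time bound. Among gradient-estimating methods with two evaluations per iteration, Ren et al. [7] obtained $\tilde O(d/\epsilon^{5/2})$ by adding isotropic noise, in the manner of perturbed gradient descent [8, 9].

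Devapriya et al. [1] proposed a different source of randomness for training with stochastic gradient descent (SGD). They draw the learning rate independently at each step, and argue that the resulting *multiplicative* noise can replace additive perturbations tuned to unknown constants. We carry this idea to direct search, which they do not consider. Our proofs do not use their theorems.

### 1.1 Motivation

The question is whether a search that only polls random directions can reach SOSPs as fast as it reaches stationary points. The obstruction of [5] concerns a search placed exactly at a saddle. A search that merely approaches one has a nonzero gradient, and can keep moving if its steps are proportional to that gradient. It does not know the gradient, but a step length that is random on a logarithmic scale has the right size often enough.

### 1.2 Our contributions

1. We show that direct search with a log-uniform step length is SGD with an independent random learning rate, apart from negligibly short steps and a bounded number of long ones (Lemma 1).
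2. We prove that its own noise takes it away from saddle points, for every value of the decrease threshold and every Hessian spectrum (Theorem 2).
3. We bound the total number of iterates that are not SOSPs by the first-order complexity, up to logarithms (Theorem 3). The bound adapts to the trace of the positive part of the Hessian.

## 2 Direct search with probabilistic step lengths

Fix $c>0$ and $0<L_{min}<L_{max}$, and let $m=\log(L_{max}/L_{min})$. At time $t$, draw independently a uniform unit vector $u_t\in\mathbb R^d$ and a length $r_t$ with
$$\log r_t\sim\mathcal U[\log L_{min},\log L_{max}].$$
If one of the two vectors $s=\pm r_tu_t$ satisfies
$$f(x_t+s)+c\|s\|^2<\min\{f(x_t),\,f(x_t-s)\},\tag{1}$$
set $x_{t+1}=x_t+s$. Otherwise set $x_{t+1}=x_t$. Thus the search moves to the best of three points if that point wins by a margin. It uses two evaluations per iteration and keeps only the current point and its value.

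**Remark 1.** If $\nabla^2f\succeq-cI$, then $f(x+s)+f(x-s)\ge2f(x)-c\|s\|^2$, and the comparison with $f(x_t-s)$ is redundant. In that case, and in particular when $c$ is at least the smoothness constant, (1) is the classical sufficient decrease test used in [3].

Step lengths spread over a logarithmic scale appear in blind search [13] and in convex derivative-free optimization [14]. Random step sizes were used in [15] to prove asymptotic saddle avoidance for coordinate descent.

## 3 Preliminaries and definitions

**Definition 1.** A point $x$ is an $(\epsilon,\gamma)$-SOSP if $\|\nabla f(x)\|\le\epsilon$ and $\lambda_{min}(\nabla^2f(x))\ge-\gamma$.

We write $a\lesssim b$ if $a$ is at most an absolute constant times $b$. The notation $\tilde O$ also hides powers of logarithms, and $\mathbb E_t$ is expectation given the past. We use the following standard inequalities, for $\iota\ge1$ and finite sums.

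- **(I1)** For a uniform unit vector $u$ and a fixed $b$, $\mathbb P\big((u\cdot b)^2>\iota\|b\|^2/d\big)\le2e^{-\iota/2}$.
- **(I2)** For adapted $W_t\in[0,1]$, $\sum\mathbb E_tW_t\le2\sum W_t+2\iota$ with probability at least $1-e^{-\iota}$. This holds because $\exp\sum(\tfrac12\mathbb E_tW_t-W_t)$ is a supermartingale.
- **(I3)** [16] Martingale differences bounded by $b$, whose conditional variances sum to at most $V$, have sum $\lesssim\sqrt{\iota V}+\iota b$ with probability at least $1-e^{-\iota}$.
- **(I4)** [17] For conditionally symmetric $Y_t$, $\mathbb P\big(\sum Y_t>\sqrt{2\iota V},\ \sum Y_t^2\le V\big)\le e^{-\iota}$.
- **(I5)** [18] Let $S$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $b$. If $s\ge e^2\|\mathbb ES\|$, then $\mathbb P(\|S\|>s)\le de^{-s/b}$.

## 4 Proof of convergence

**Assumptions.**

- **A1** $\nabla f$ is $\beta$-Lipschitz and $\nabla^2f$ is $\rho$-Lipschitz.
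- **A2** $f(x_0)-\inf f\le\Delta$ and $\nabla f(x_0)\ne0$.
- **A3** At every point, the positive eigenvalues of $\nabla^2f$ sum to at most $\tau$, where $\tau\le\beta d$.

A3 always holds with $\tau=\beta d$. The condition $\nabla f(x_0)\neq0$ is needed, since the search never leaves the origin of an even function. We put
$$\Gamma=\tau+cd,\qquad \ell=\gamma/\rho .$$

Fix a horizon $N$, a failure probability $\delta$, and tolerances $\epsilon>0$ and $0<\gamma\le c$. A larger curvature tolerance is covered by taking $\gamma=c$. Let
$$Z=\max\{2,d,N,\beta,c,\Delta,\rho,\rho^{-1},\gamma^{-1},\epsilon^{-1},\delta^{-1},\|\nabla f(x_0)\|^{-1}\},\qquad\iota=C\log Z,$$
where $C$ is a sufficiently large absolute constant. The only requirement on the step lengths is that their range is wide enough.

- **A4** $L_{min}\le e^{-\iota}=Z^{-C}$ and $L_{max}\ge\ell$.

We first identify the steps that the test accepts.

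**Lemma 1 (Random learning rate form).** For a point $x$ and a unit vector $u$, let $a=u\cdot\nabla f(x)$. There are functions $B(x,u,r)$ and $R=R(x,u)\in[-\ell,\ell]$ with the following properties, where $G(x,u)=|aR|$.

(i) $B$ is $\rho/2$-Lipschitz in $x$ and $\rho/6$-Lipschitz in $r$. It is at least $c/3$ for $|r|\le\ell$, and
$$B(x,u,0)=\max\{c+\tfrac12u^\top\nabla^2f(x)u,\ c/2\}.$$

(ii) $|R|B(x,u,R)\le|a|$. If $|R|<\ell$, then $R=-a/B(x,u,R)$. If $|R|=\ell$, then $G\ge\gamma^3/(3\rho^2)$.

(iii) $f(x)-f(x+wRu)\ge w(1-w)G$ for $w\in[0,1]$.

(iv) There are variables $w_t$, log-uniform on $(e^{-m},1]$ and independent of $u_t$ and of the past, such that almost surely iteration $t$ either makes a *long move*, of length greater than $\ell$, or satisfies
$$x_{t+1}=\Phi(x_t,u_t,w_t),\qquad\Phi(x,u,w)=x+wR\,u\,\mathbf 1\{w|R|\ge L_{min}\}.$$

*Proof.* Write $f(x+ru)=f(x)+ra+r^2J(r)$, where
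$$J(r)=\int_0^1(1-s)\,u^\top\nabla^2f(x+sru)\,u\,ds.$$
The step $ru$ passes (1) exactly when $r(a+rB)<0$, with
$$B=\max\{c+J(r),\ \tfrac12(c+J(r)-J(-r))\}.$$
Part (i) follows from A1 and $\rho\ell\le c$.

On $[-\ell,\ell]$, the map $r\mapsto rB$ has slope at least $c/3-c/6>0$. Let $R$ be the root of $a+rB=0$ in this interval, or $-\ell\,\mathrm{sign}(a)$ if there is none. This gives (ii). Up to endpoints, the accepted values of $r$ in $[-\ell,\ell]$ are those between $0$ and $R$.

For (iii), we have $J(wR)\le B(x,u,wR)-c\le B(x,u,R)$. The decrease is therefore at least $wG-w^2R^2B(x,u,R)\ge w(1-w)G$.

For (iv), let $\log w_t$ be $\log(r_t/|R|)$ reduced modulo $m$ into $(-m,0]$. If $R=0$, take $w_t=r_t/L_{max}$. Given $u_t$ and the past, $\log w_t$ is uniform. If $r_t<|R|$, then $w_t|R|=r_t$ and the step $w_tRu_t$ is accepted. If $r_t>|R|$, then $w_t|R|<L_{min}$ almost surely, and the search either stays or makes a long move. ∎

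When $|R|<\ell$, the step is $-(w/B)\,uu^\top\nabla f(x)$. This is a stochastic gradient step with learning rate $w/B$, and its noise is proportional to the gradient. We call $G_t=G(x_t,u_t)$ the *gain* at time $t$.

An iterate can fail to be an SOSP in two ways. **B1:** its gradient is large. **B2:** its Hessian has an eigenvalue below $-\gamma$. Our first result handles B1 and is proved in Appendix A.

**Theorem 1.** Under A1–A4, with probability at least $1-2e^{-\iota}$,
$$\#\{t<N:\|\nabla f(x_t)\|>\epsilon\}\lesssim\iota m\Delta\Big(\frac{\Gamma}{\epsilon^2}+\frac{\rho^2}{\gamma^3}\Big).$$

For B2, define
$$K=e^{\iota/100},\qquad r_*=K^{-4},\qquad T=\Big\lceil\frac{3\iota^{27}m\Gamma}{\gamma}\Big\rceil,\qquad F=\frac{\gamma^3}{16\,\iota^{110}\rho^2}.$$

**Definition 2.** Given a sequence $(u_t,w_t)_{t<T}$, a point $y$ is *stuck* if $\lambda_{min}(\nabla^2f(y))\le-3\gamma/4$ and the gains along the first $T$ steps of its $\Phi$-trajectory sum to at most $F$.

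**Theorem 2.** Assume A1–A4 and $T\le N$. Fix any $x$, and draw $(r,u)$ as in Section 2, independently of an i.i.d. sequence $(u_t,w_t)_{t<T}$ distributed as in Lemma 1. Then
$$\mathbb P(r\ge r_*\text{ and }x+ru\text{ is stuck})\le16/K.$$

The formal proof is in Appendices B and C.

**Proof sketch.** Following Jin et al. [8, 9], we drive two trajectories with the same randomness, start them apart along a direction of negative curvature, and show that both cannot be stuck. Their argument treats the noise in the difference $z_t$ as a small perturbation. That is not possible here, because $c$ may be far below $\beta$ and a single step can change $z_t$ by more than its length.

We instead track $-z_t^\top Hz_t$, where $H$ is the local Hessian. The acceptance test makes this quantity nearly monotone along every sample path, and its increments dominate the squared steps of $z_t$. It can grow slowly only if $z_t$ lies mainly along eigenvectors with slightly negative eigenvalues. A weighted energy estimate rules this out without any spectral gap. The stuck set is therefore thin, and a random proposal misses it. ∎

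It remains to ensure that the search never comes so close to a saddle that its noise dies out. Appendix D does this and gives our main result.

**Theorem 3.** Under A1–A4, with probability at least $1-\delta$, all but at most
$$\iota^{138}m^2\,(\tau+cd)\,\Delta\Big(\frac1{\epsilon^2}+\frac{\rho^2}{\gamma^4}\Big)$$
of the iterates $x_0,\dots,x_{N-1}$ are $(\epsilon,\gamma)$-SOSPs.

Take $\gamma=\sqrt{\rho\epsilon}$ and a polynomially wide range of step lengths. For every fixed $c$ and every $\epsilon\le c^2/\rho$, the bound is
$$\tilde O\big((\beta+c)\,d\,\Delta/\epsilon^2\big).$$
For $c=\sqrt{\rho\epsilon}$, it is
$$\tilde O\big(\tau\Delta/\epsilon^2+d\sqrt\rho\,\Delta/\epsilon^{3/2}\big).$$
Once $N$ is at least $1/\delta$ times the bound, a uniformly chosen iterate is an SOSP with probability at least $1-2\delta$. No stationarity test is needed.

## 5 Comparison with known bounds

The table treats $\beta,\rho,\Delta$ as constants and omits logarithms.

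| Method | Added mechanism | $\gamma$ | Evaluations |
|---|---|---|---|
| Random direct search, STP [3, 2] | none | first order only | $d\epsilon^{-2}$ |
| Two-step random search [5] | none | $\epsilon^{2/3}$ | $O(1/\gamma)^d\,\epsilon^{-2}$ |
| RSPI [5] | power iteration | $\epsilon^{2/3}$ | $d\epsilon^{-8/3}$ |
| Two-point estimator [7] | additive noise | $\epsilon^{1/2}$ | $d\epsilon^{-5/2}$ |
| Theorem 3, fixed $c$ | none | $\epsilon^{1/2}$ | $d\epsilon^{-2}$ |
| Theorem 3, $c=\gamma$ | none | $\epsilon^{1/2}$ | $\tau\epsilon^{-2}+d\epsilon^{-3/2}$ |
| Theorem 3, $c=\gamma$ | none | $\epsilon^{2/3}$ | $\tau\epsilon^{-8/3}+d\epsilon^{-2}$ |

Methods that estimate gradients and use momentum reach $\tilde O(d\epsilon^{-7/4})$ [10], which is better when $\tau$ is of order $\beta d$. Yue et al. [11] give accelerated bounds in terms of $\sum_i|\lambda_i|^{1/2}$, where the $\lambda_i$ are the Hessian eigenvalues, also with an additive term $d\epsilon^{-3/2}$. Their quantity counts negative eigenvalues, whereas $\tau$ does not. Wang et al. [12] design a method for stationary points under the weaker comparison oracle.

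### 5.1 Limitations and broader impact

The test (1) uses differences of exact function values. We do not cover noisy values or the pure comparison rule $c=0$. When the Hessian has eigenvalues below $-c$, the proof needs the comparison with the opposite point. The logarithmic exponent is large and has not been optimized, and we report no experiments. The result identifies a mechanism and its polynomial rate, and does not prescribe practical constants.

## 6 Concluding remarks

The rarity of descent directions at a saddle does not force random direct search to be slow. With a random step length, the search has the multiplicative noise of SGD with a random learning rate, and this noise gives second-order guarantees at the first-order cost. Whether the same rate holds in every dimension for $c=0$ is left open.

---

# Appendix

The constants hidden by $\lesssim$ do not depend on $C$, which is chosen last. For large $C$, each of the finitely many polynomials in $Z$ and $\iota$ that occur below is at most $K=Z^{C/100}$. We use this without further comment. A4 also gives $e^{-m}\le1/4$, so
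$$\mathbb Ew\ge\frac3{4m},\qquad\mathbb E[w(1-w)]\ge\frac1{4m},\qquad\mathbb E[w\mathbf 1\{w\le\tfrac12\}]\ge\tfrac13\mathbb Ew.\tag{2}$$

## A Proof of Theorem 1

**Lemma 2.** For every $x$, with probability at least $1/24$ over $u$,
$$|R|\ge\min\Big\{\ell,\frac{\|\nabla f(x)\|}{17\Gamma}\Big\}\quad\text{and}\quad G\ge\min\Big\{\frac{\gamma^3}{3\rho^2},\frac{\|\nabla f(x)\|^2}{24\Gamma}\Big\}.$$

*Proof.* A coordinate of $u$ has second moment $1/d$ and fourth moment at most $3/d^2$. By the Paley–Zygmund inequality, $a^2\ge\|\nabla f(x)\|^2/(2d)$ with probability at least $1/12$. By A3 and Markov's inequality, $u^\top\nabla^2f(x)u>24\tau/d$ has probability at most $1/24$. Outside that event, $B(x,u,R)\le12\Gamma/d$. Now apply Lemma 1(ii). ∎

**Lemma 3.** For any fixed $F'\ge1/K$, with probability at least $1-e^{-\iota}$,
$$\sum_{t<2N}\min\{G_t/F',1\}\le8m(\Delta/F'+1+\iota).$$

*Proof.* Write $R_t=R(x_t,u_t)$. If $w_t|R_t|\ge L_{min}$, iteration $t$ lowers $f$ by at least $w_t(1-w_t)G_t$. Otherwise $w_tG_t\le L_{min}\|\nabla f(x_t)\|\le e^{-\iota}\sqrt{2\beta\Delta}$. Since $f$ never increases,
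$$\sum_{t<2N}w_t(1-w_t)G_t\le\Delta+F'.$$
Apply (I2) to $W_t=w_t(1-w_t)\min\{G_t/F',1\}$, revealing $u_t$ before $w_t$, and use (2). ∎

To prove Theorem 1, let $F'=\min\{\gamma^3/(3\rho^2),\ \epsilon^2/(24\Gamma)\}$. By Lemma 2, $\mathbb E_t\min\{G_t/F',1\}\ge1/24$ whenever $\|\nabla f(x_t)\|>\epsilon$. By (I2) and Lemma 3, the number of such times is $\lesssim m(\Delta/F'+\iota)$. If there is at least one, Lemma 1(iii) with $w=1/2$ shows that $\Delta\ge F'/4$. The count is then $\lesssim\iota m\Delta/F'$. ∎

## B Additional results needed to prove Theorem 2

### B.1 The linear model

Fix a point $o$ such that $H=\nabla^2f(o)$ has a unit eigenvector $v$ with eigenvalue at most $-\gamma/2$. Coordinates refer to an eigenbasis of $H$, with eigenvalues $\lambda_i$. Let $(u_t,w_t)$ be i.i.d. as in Lemma 1, and put
$$B_t=B(o,u_t,0),\qquad\eta_t=\frac{w_t}{B_t},\qquad\zeta_t=\frac{w_t}{(1-w_t)B_t+cw_t}.$$
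Since $B_t\ge c/2$,
$$\eta_t,\zeta_t\le2w_t/c,\qquad\eta_t\le2\zeta_t,\qquad\zeta_t\le2\eta_t\ \text{ if }w_t\le\tfrac12.\tag{3}$$

Changing signs of coordinates of $u_t$ preserves both its law and $\eta_t$. Hence $P=\mathbb E[\eta_tu_tu_t^\top]$ is diagonal, with entries $p_i$. Define
$$p=\frac{\mathbb E\eta_t}{d},\qquad\Lambda=\frac{\gamma}{\iota^{24}},\qquad\Theta=\frac{\iota^6}{\Lambda},\qquad\mu=\frac{p\Lambda}{\iota^2},\qquad n=\lceil\iota/\mu\rceil.$$
Note that $\mu\le2\iota^{-26}$ and $n\le2\iota/\mu$. Let $\mathcal G$ be the event $\|\sum_{t<n}\zeta_tu_tu_t^\top\|\le\Theta$.

**Lemma 4.** We have $n\le T$ and $n\|P\|\le\Theta$. Moreover, $p_i\ge p/2$ whenever $\lambda_i\le0$, and $\mathbb P(\mathcal G)\ge1-de^{-\iota}$.

*Proof.* Drop the time index and let $\bar B=c+\frac12(u^\top Hu)_+$, so that $B\le\bar B\le2B$. Jensen's inequality and A3 give $p\ge\mathbb Ew/\Gamma$. With (2), this yields $n\le T$.

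Suppose $\lambda_i\le0$ and $d\ge2$; the case $d=1$ is trivial. Condition on the direction of the other coordinates of $u$, which is independent of $u_i$. Then $u^\top Hu=\lambda_iu_i^2+(1-u_i^2)\kappa$ for a fixed $\kappa$, and its positive part is nonincreasing in $u_i^2$. Chebyshev's association inequality gives $\mathbb E[u_i^2/\bar B]\ge\mathbb E[1/\bar B]/d$. Hence $p_i\ge p/2$.

By (I1), every $i$ satisfies $p_i\le\iota p+(4/c)e^{-\iota/2}\mathbb Ew\le2\iota p$. Thus $n\|P\|\le4\iota^4/\Lambda\le\Theta$. Finally,
$$\mathbb E[\zeta\mid u]\le\frac1m\int_0^1\frac{dw}{(1-w)B+cw}\le\frac{1+\log_+(B/c)}{mB}\le\iota\,\mathbb E[\eta\mid u].$$
The matrix defining $\mathcal G$ therefore has mean of norm at most $4\iota^5/\Lambda\le\Theta/e^2$. Apply (I5) with $b=2/c$. ∎

On $\mathcal G$, the Cauchy–Schwarz inequality gives, for all scalars $s_j$ and all $t\le n$,
$$\Big\|\sum_{j<t}s_ju_j\Big\|^2\le\Theta\sum_{j<t}s_j^2/\zeta_j.\tag{4}$$
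Taking the trace also gives $\sum_{j<n}\zeta_j\le d\Theta$. So, for any predictable vectors $b_j$, (I1) shows that on $\mathcal G$, outside an event of probability $2ne^{-\iota/2}$,
$$\sum_{j<t}\zeta_j(u_j\cdot b_j)^2\le\iota\Theta\max_{j<t}\|b_j\|^2\qquad\text{for all }t\le n.\tag{5}$$

### B.2 Growth of the difference

Let $z_0$ be a fixed nonzero multiple of $v$. Let $z_{t+1}=z_t-\alpha_tu_t$, where $\alpha_t$ is any function of $(u_j,w_j)_{j\le t}$. Define
$$h_t=u_t\cdot Hz_t,\qquad e_t=\frac{\alpha_t}{\eta_t}-h_t,\qquad q_t=-z_t^\top Hz_t,\qquad A_t=q_0+\sum_{j<t}\frac{\alpha_j^2}{\zeta_j}.$$
Here $e_t$ measures the departure from the linear recursion $\alpha_t=\eta_th_t$.

We have $u_t^\top Hu_t\le2(B_t-c)$ and $1/\zeta_t=1/\eta_t-B_t+c$. Therefore
$$q_{t+1}-q_t=2\alpha_th_t-\alpha_t^2u_t^\top Hu_t\ge\frac{2\alpha_t^2}{\zeta_t}-2\alpha_te_t\ge\frac{\alpha_t^2}{\zeta_t}-\zeta_te_t^2.$$
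Summing gives the first inequality below. The second holds on $\mathcal G$ for $t\le n$, by (4) and $A_0\ge\gamma\|z_0\|^2/2$:
$$q_t\ge A_t-\sum_{j<t}\zeta_je_j^2,\qquad\|z_t\|^2\le2\Theta A_t.\tag{6}$$

**Lemma 5.** Assume $T\le N$. The probability that $\mathcal G$ occurs together with
$$\sum_{j<t}\zeta_je_j^2\le\iota^{-18}A_t\ \text{ for all }t\le n,\qquad A_n\le e^\iota A_0\tag{7}$$
is at most $Ke^{-\iota/2}$.

*Proof.* **Step 1: normalization.** Let $M=\max_{t\le n}e^{-2\mu t}A_t$. Under (7), $M\in[M_0,2M_0)$ for one of at most $2\iota+1$ deterministic values $M_0=2^kA_0$, $k\ge0$. Fix one, and rescale $z,\alpha,e$ so that $M_0=1$. We work on the event that $\mathcal G$, (7) and $1\le M<2$ all hold, and derive a contradiction outside a few unlikely events.

A hat on a quantity at time $t$ means multiplication by $e^{-\mu t}$. Split $[0,n)$ into $O(\iota)$ blocks of length at most $\lceil1/\mu\rceil$, and use $A_t\le2e^{2\mu t}$ on each. With (6) and (7), this gives
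$$\|\hat z_t\|^2\le4\Theta,\qquad\sum_{t<n}\hat\alpha_t^2/\zeta_t\lesssim\iota,\qquad\sum_{t<n}\zeta_t\hat e_t^2\lesssim\iota^{-17}.\tag{8}$$
Since $\eta_th_t=\alpha_t-\eta_te_t$, (3) then gives
$$\sum_{t<n}\big(\hat\alpha_t^2+\eta_t^2\hat h_t^2\big)\lesssim\iota/c,\qquad\sum_{t<n}\mathbf 1\{w_t\le\tfrac12\}\,\eta_t\hat h_t^2\lesssim\iota.\tag{9}$$

**Step 2: the slightly negative coordinates are small on average.** Let $\mathcal M=\{i:-\Lambda\le\lambda_i<0\}$, and let $y_t$ be the projection of $\hat z_t$ on these coordinates. Then $y_0=0$. We claim that
$$\frac\Lambda n\sum_{t=1}^n\|y_t\|^2\lesssim\iota^{-2}.\tag{10}$$

Put $\mu'=(e^{2\mu}-1)/2$. Let $\Omega_t$ be diagonal, zero outside $\mathcal M$, with entries
$$\omega_{t,i}=t/n-\mathbf 1\{p_i|\lambda_i|\le\mu'\},\qquad i\in\mathcal M.$$
Then $\|\Omega_t\|\le1$. Let $V_t=y_t^\top\Omega_ty_t$. Expanding $V_{t+1}$ gives
$$\frac{e^{2\mu}}n\|y_{t+1}\|^2\le e^{2\mu}(V_{t+1}-V_t)+2\mu'V_t+2\hat\alpha_t(u_t\cdot\Omega_ty_t)+\hat\alpha_t^2.$$
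Write $\hat\alpha_t(u_t\cdot\Omega_ty_t)=X_t+Y_t+E_t$, where
$$X_t=\eta_t(u_t\cdot\Omega_ty_t)(u_t\cdot Hy_t),\qquad Y_t=\eta_t(u_t\cdot\Omega_ty_t)\big(u_t\cdot H(\hat z_t-y_t)\big),\qquad E_t=\eta_t\hat e_t(u_t\cdot\Omega_ty_t).$$
The signs of the entries of $\Omega_t$ were chosen so that
$$\mu'V_t+\mathbb E_tX_t=\sum_{i\in\mathcal M}\omega_{t,i}\,(\mu'-p_i|\lambda_i|)\,y_{t,i}^2\le0.$$
Summing over $t<n$, we obtain
$$\frac1n\sum_{t=1}^n\|y_t\|^2\le e^{2\mu}V_n+\sum\hat\alpha_t^2+2\sum(X_t-\mathbb E_tX_t)+2\sum Y_t+2\sum E_t.\tag{11}$$

We bound these terms in turn, using (5) for the predictable vectors $\Omega_ty_t$ and $Hy_t$.

- By (6) and (7), $V_n\le2\Theta e^{-2\mu n}A_n\le2\Theta e^{-\iota}$. By (9), $\sum\hat\alpha_t^2\lesssim\iota/c$.
- Multiply $X_t$ by the predictable indicator of $\|\hat z_t\|^2\le4\Theta$, which equals one on our event. Then $|X_t|\lesssim\Lambda\Theta/c$ and $\mathbb E_tX_t^2\lesssim\Lambda^2\Theta^2\|P\|/c$. By Lemma 4, (I3) and $c\Theta\ge1$,
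$$\sum(X_t-\mathbb E_tX_t)\lesssim\iota\Lambda\Theta\sqrt{\Theta/c}.$$
- Reversing the signs of the $\mathcal M$-coordinates of $u_t$ reverses $Y_t$, so $Y_t$ is conditionally symmetric. By (3), (5), (8) and (9),
$$\sum Y_t^2\le8\Theta\sum\eta_t^2\big(\hat h_t^2+(u_t\cdot Hy_t)^2\big)\lesssim\iota\Lambda^2\Theta^3/c.$$
By (I4), $\sum Y_t\lesssim\iota\Lambda\Theta\sqrt{\Theta/c}$.
- By Cauchy–Schwarz, (3), (5) and (8), $\sum E_t\lesssim(\iota^{-17}\cdot\iota\Theta^2)^{1/2}=\iota^{-8}\Theta$.

Multiply (11) by $\Lambda$, and use $\Lambda\Theta=\iota^6$ and $\Lambda/c\le\iota^{-24}$. This proves (10).

**Step 3: the remaining negative coordinates force growth.** Let $t^*$ attain $M$. Since $M\ge A_0$, (7) gives $t^*\le\iota/(2\mu)$. The interval $[t^*,t^*+1/\mu]$ therefore lies in $[0,n)$, and it contains at least $1/\mu$ integers. For each of them, (6), (7) and the monotonicity of $A_t$ give
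$$-\hat z_t^\top H\hat z_t\ge(1-\iota^{-18})e^{-2}\ge1/8.$$
By (10), the number of times with $\Lambda\|y_t\|^2>1/16$ is $\lesssim1/(\iota\mu)$, and so is at most $1/(2\mu)$.

Let $\mathcal N=\{i:\lambda_i<-\Lambda\}$, and let $g_t$ be the projection of $H\hat z_t$ on these coordinates. Since
$$-\hat z_t^\top H\hat z_t\le\Lambda\|y_t\|^2+\|g_t\|^2/\Lambda,$$
at least $1/(2\mu)$ times $t<n$ satisfy $\|g_t\|^2\ge\Lambda/16$. Call these times *charged*. This is a predictable property. Define
$$W_t=\mathbf 1\{t\text{ charged},\ w_t\le\tfrac12\}\ \eta_t\min\{\hat h_t^2,\Lambda/16\}\in[0,1].$$

Pair $u_t$ with the vector obtained by reversing its $\mathcal N$-coordinates. Both give the same $\eta_t$, and at least one gives $\hat h_t^2\ge(u_t\cdot g_t)^2$. At a charged time, (2) and Lemma 4 therefore give
$$\mathbb E_tW_t\ge\frac\Lambda{32}\cdot\frac13\cdot\frac{g_t^\top Pg_t}{\|g_t\|^2}\ge\frac{\Lambda p}{192}.$$
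Hence $\sum\mathbb E_tW_t\ge\iota^2/384$, whereas $\sum W_t\lesssim\iota$ by (9). For large $C$, this contradicts the conclusion of (I2).

For each $M_0$ we discarded probability at most $4ne^{-\iota/2}+3e^{-\iota}$. A union bound over $M_0$, with $n\le N$, completes the proof. ∎

### B.3 Two trajectories are rarely both stuck

**Lemma 6.** Assume $T\le N$. Let $x_0,x_0'$ be any two points within $r_*$ of $o$ whose difference is parallel to $v$ and has length at least $K^{-7}$. The probability that both are stuck is at most $e^{-\iota/3}$.

*Proof.* Let $x_t,x'_t$ be the two $\Phi$-trajectories, with corresponding values $R_t,R'_t$. Their difference $z_t=x_t-x'_t$ has the form required in B.2. Put
$$\xi=\iota^{-10}/\Theta=\gamma\iota^{-40},\qquad\text{so that}\qquad F=\frac{\xi^2}{16\rho^2\Theta}.$$
Suppose that both points are stuck, that $\mathcal G$ holds, and that (5) holds for
$$b_t=\nabla f(x_t)-\nabla f(x'_t)-Hz_t.$$
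We show that (7) follows.

*Localization.* This is a version of the "improve or localize" argument of [9]. Since $F<\gamma^3/(3\rho^2)$, Lemma 1 gives $|R_t|<\ell$ and
$$\sum_{t<n}R_t^2\le3F/c\le(\xi/\rho)^2.$$
Suppose $\|x_j-o\|\le\xi/\rho$ for all $j<t$. For these $j$,
$$|B(x_j,u_j,R_j)-B_j|\le2\xi/3\le B_j/2,$$
so $w_j^2R_j^2/\zeta_j\le2B_jR_j^2\le4G(x_j,u_j)$. By (4),
$$\|x_t-o\|\le r_*+\sqrt{4\Theta F}\le\xi/\rho.$$
By induction, this holds for all $t\le n$, and likewise for $x'_t$. In particular, $\|b_t\|\le\xi\|z_t\|$.

*The error terms.* Subtract the equations $a+RB=0$ of the two trajectories and use Lemma 1(i). This gives
$$|(R'_t-R_t)B_t-h_t|\le|u_t\cdot b_t|+\xi|R'_t-R_t|+\rho|R'_t|\,\|z_t\|.$$
Also $\alpha_t=w_t(R'_t-R_t)+\sigma_t$, where $\sigma_t$ comes from the indicators in $\Phi$. It satisfies $|\sigma_t|\le2\min\{L_{min},w_t\ell\}$, and hence $\sigma_t^2\le4w_t\ell L_{min}$. Thus
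$$|e_t|\le|u_t\cdot b_t|+\frac{\xi|\alpha_t|}{w_t}+\rho|R'_t|\,\|z_t\|+\frac{2B_t|\sigma_t|}{w_t}.$$
Square, multiply by $\zeta_t$ and sum. By (3), (5) and (6), the four terms give, in order,
$$\sum_{j<t}\zeta_je_j^2\lesssim\iota\xi^2\Theta^2A_t+\frac{\xi^2}{c^2}A_t+\frac{\rho^2F\Theta}{c^2}A_t+\frac{N(c+\beta)^2\ell L_{min}}c.$$
The first three terms are each at most $\iota^{-19}A_t$. So is the last, because $L_{min}\le K^{-100}$ and $A_t\ge A_0\ge K^{-15}$. This proves the first part of (7).

By (6), $A_n\le2q_n\le8\beta\xi^2/\rho^2\le K\le e^\iota A_0$, which is the second part. By Lemmas 4 and 5, both points are stuck with probability at most
$$Ke^{-\iota/2}+de^{-\iota}+2ne^{-\iota/2}\le e^{-\iota/3}.\qquad∎$$

## C Proof of Theorem 2

Let $\psi(y)$ be the probability that $y$ is stuck. Put $b=r_*/(2d)$, $k=\lceil K\rceil$ and $\theta=K^{-7}$, so that $k\theta\le b/(2d)$.

We first show that the average of $\psi$ over any ball $D$ of radius $b$ is at most $4/K$. Let $o$ be its centre. If $\psi$ does not vanish on $D$, then $\lambda_{min}(\nabla^2f(o))\le-3\gamma/4+\rho b\le-\gamma/2$, so Appendix B applies at $o$.

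For any $y$, let $S(y)$ count the indices $0\le j<k$ for which $y+j\theta v$ lies in $D$ and is stuck. Since $S\le1+\binom S2$, Lemma 6 gives
$$\mathbb ES(y)\le1+k^2e^{-\iota/3}\le2.$$
Moreover, $S$ vanishes outside the ball of radius $b+k\theta$ about $o$. Therefore
$$k\int_D\psi=\int\mathbb ES(y)\,dy\le2\Big(1+\frac1{2d}\Big)^d\mathrm{vol}(D)\le4\,\mathrm{vol}(D).$$

On its support, the proposal $s=ru$ has density $\varphi(s)=\|s\|^{-d}/(m|\mathbb S^{d-1}|)$. Extend $\varphi$ to all $s\ne0$ by this formula. If $r_*\le\|s\|\le L_{max}$ and $\|s'-s\|\le b$, then $\varphi(s)\le2\varphi(s')$ and $r_*/2\le\|s'\|\le2L_{max}$. The integral of $\varphi$ over this larger annulus is at most $(m+\log4)/m\le2$.

Average over $s'$ in the ball of radius $b$ about $s$, and exchange the integrals. This gives
$$\int_{r_*\le\|s\|\le L_{max}}\psi(x+s)\varphi(s)\,ds\le2\cdot2\cdot\frac4K=\frac{16}K.\qquad∎$$

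## D Proof of Theorem 3

Theorem 1 bounds the number of iterates in case B1, and $\rho^2/\gamma^3\le\Gamma\rho^2/\gamma^4$. It remains to count those in case B2.

From any point in case B2, a step of length $2\gamma/\rho$ along a lowest eigenvector, with the sign that does not ascend, lowers $f$ by at least $2\gamma^3/(3\rho^2)$. We may therefore assume $\Delta\ge2\gamma^3/(3\rho^2)$, since otherwise there is no such iterate. Then $\Delta/F\ge\iota$, and the claimed bound exceeds $T$. So we may also assume $T\le N$.

Call a move *visible* if its length is at least $r_*$, and let $g_*=K^{-2}$. Define
$$\chi_j=\min\{G_j/F,1\}+\mathbf 1\{\text{iteration }j\text{ makes a long move}\}.$$
We use three events.

**(E1)** For every $s<N$ with $r_s\ge r_*$, neither of the points $x_s\pm r_su_s$ is stuck for the sequence $(u_j,w_j)_{j>s}$.

By Lemma 1(iv), this sequence is i.i.d. and independent of $(x_s,r_s,u_s)$. By Theorem 2, (E1) fails with probability at most $32N/K$.

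**(E2)** For every $s<N$ with $\|\nabla f(x_s)\|\ge g_*$, a visible move occurs in $[s,s+T)$.

Until one occurs, the gradient norm stays at least $g_*-\beta Nr_*\ge g_*/2$. By Lemma 2, each iteration then has $|R|\ge3r_*$ with probability at least $1/24$. Independently, it has $r\in[r_*,3r_*)$ with probability at least $1/m$. Since $T\ge24m\iota$, (E2) fails with probability at most $Ne^{-\iota}$.

**(E3)** $\sum_{j<2N}\chi_j\lesssim m\Delta/F$.

Each long move lowers $f$ by at least $c\ell^2\ge F$. By Lemma 3, (E3) fails with probability at most $e^{-\iota}$.

These events and the event of Theorem 1 hold together with probability at least $1-\delta$. Assume that they do, and let $t\in[T,N)$ be in case B2. We claim that
$$\sum_{t-T\le j<t+T}\chi_j\ge1.\tag{12}$$

Since $\|\nabla f(x_0)\|\ge g_*$, (E2) shows that a visible move occurs before time $t$. Let $t_0-1$ be the time of the last one. Then $\|x_t-x_{t_0}\|\le Nr_*$, so $\lambda_{min}(\nabla^2f(x_{t_0}))\le-3\gamma/4$. By (E1), $x_{t_0}$ is not stuck. The search follows $\Phi$ until its next long move, and hence
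$$\sum_{t_0\le j<t_0+T}\chi_j\ge1.\tag{13}$$

Suppose $t\ge t_0+T$. Then there is no visible move in $[t_0,t_0+T)$, and in particular no long move. By (E2), $\|\nabla f(x_{t_0})\|<g_*$. Throughout this interval the gradient norm is then at most $2g_*$, so $G_j\le2g_*\ell$. The sum in (13) is at most $2Ng_*\ell/F<1$, a contradiction. Therefore $t-T<t_0\le t$, and (13) implies (12).

Each index $j$ occurs in at most $2T$ of the windows in (12). By (E3), the number of iterates in case B2 is at most
$$T+2T\sum_{j<2N}\chi_j\lesssim\frac{Tm\Delta}F\lesssim\iota^{137}m^2\,\frac{\Gamma\Delta\rho^2}{\gamma^4}.$$
Adding the bound of Theorem 1 and absorbing the absolute constant into one more factor of $\iota$ completes the proof. ∎
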